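# Stalled Cascades and Random Exponents in Diverse Groups of Bayesian Deciders

Claude

*Autonomous unpublished manuscript*

**Abstract.** How does a group of rational agents decide when there is no limit to how hasty its members can be? We consider $N$ drift-diffusion observers who see one another's irreversible choices. Their thresholds are commonly known and are drawn independently from a density comparable to $\theta^{\beta-1}$ on $(0,1]$, with $\beta\ge1$. Time runs on any sufficiently fine grid, and each cascade of decisions is set off by a single agent. We prove that the number of cascades is of order $\log\log N$ for $\beta<3$, of order $\log^*N$ for $\beta=3$, and bounded in probability for $\beta>3$. For $\beta>3$ the last decision comes at a time of order $N^{-2/\beta}$. For $\beta<3$ it comes at time $N^{-\tau}$, where $\tau$ remains random as $N\to\infty$ and ranges over all of $(0,2/3)$. For $\beta=1$, which includes uniform thresholds, the number of wrong choices is also a random power of $N$.

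---

A choice made in public discloses some of the evidence behind it. Karamched *et al.* [1,2] studied how this evidence spreads among Bayesian agents who also gather information privately. In their large cliques the first decision sets off a wave of followers, and the size of that wave tells everyone else what to do. With thresholds in a fixed interval $[\theta_{\min},\theta_{\max}]$, this happens at a time near $\theta_{\min}^2/(4\log N)$. For agents who know each other's thresholds, they analyzed populations with one or two threshold values and simulated more general ones.

What happens if $\theta_{\min}=0$, for instance if thresholds are uniform on $(0,1]$? The first decider then knows almost nothing and persuades almost nobody. Can so small an event grow into a decision of the whole group, and how long does that take?

We show that the answer depends on how common very hasty agents are. If they are rare enough, an early cascade runs through the population. Otherwise cascades repeatedly stall, and the group falls silent until private evidence starts another. Each restart amplifies the fluctuations of the earlier ones, so that even the exponent of the group's decision time stays random.

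***Model Description.*** We use the omniscient clique of Ref. [1]. There are $N$ agents and two equally likely hypotheses, $H^+$ and $H^-$.

*a. Private evidence and thresholds.* Under $H^\pm$ the private log likelihood ratio (LLR) of agent $i$ obeys [3]
$$dy_i=\pm dt+\sqrt2\,dW_i,\qquad y_i(0)=0,$$
with independent Wiener processes $W_i$. The thresholds $\theta_i$ are known to all. They are drawn independently from a density $f$ on $(0,1]$ satisfying
$$c_0\,\theta^{\beta-1}\le f(\theta)\le c_0^{-1}\theta^{\beta-1},\qquad \beta\ge1. \tag{1}$$
An agent's *belief* is the exact LLR given its own evidence and all earlier decisions and non-decisions. When tested, agent $i$ irreversibly chooses $H^+$ if its belief is at least $\theta_i$, and $H^-$ if its belief is at most $-\theta_i$.

*b. Polls, waves and cascades.* Silence is informative once someone has decided [2]. To define the process without solving a free boundary problem, we let time advance in steps of any size $\Delta\le N^{-2/\beta}$.

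At each step the undecided agents are tested one at a time, in a fixed order. We call these tests *polls*. They break ties, so that each cascade has a single initiator, as in Ref. [1]. Polling stops as soon as someone decides, and *waves* follow. In a wave all undecided agents are tested simultaneously, with no new private evidence. Waves continue until one yields no decision, and then time advances.

A *cascade* is a time step that contains a decision. Let $K$ be the number of cascades and $T$ the time of the last decision. All results hold for every choice of $\Delta=\Delta_N\le N^{-2/\beta}$. We write $O_P(1)$ for a quantity bounded in probability as $N\to\infty$, and $o_P(1)$ for one that tends to zero in probability.

***Stalling and runaway.*** A rough calculation explains the results. Proofs are in the Supplementary Material.

Measure evidence in units of $N^{-1/\beta}$, so that about $x^\beta$ thresholds lie below $x$. Let $x$ be the size of the public LLR, and let $\sigma$ be the spread of private evidence. Only agents with thresholds within about $\sigma$ of $x$ respond unpredictably to a wave. There are about $\sigma x^{\beta-1}$ of them, and each reveals evidence of size $\sigma$. The wave therefore moves the public LLR by a random amount of size
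$$J(x)=\sigma^{3/2}x^{(\beta-1)/2}. \tag{2}$$
The cascade continues only while the size of the public LLR keeps setting records, since agents with lower thresholds have already decided.

If $\beta>3$, then $J(x)/x$ grows with $x$, and a cascade that gets far enough runs away. If $\beta<3$, the cascade stalls where $J(x)\approx x$, that is, at
$$x\approx\sigma^\lambda,\qquad \lambda=\frac3{3-\beta}. \tag{3}$$
The group then waits until $\sigma$ has grown to nearly $x$.

**Theorem 1.** *Under Eq. (1),*
$$K=\begin{cases}\dfrac{\log\log N}{\log\lambda}+O_P(1), & 1\le\beta<3,\\[2mm] \log^*N+O_P(1), & \beta=3,\\[1mm] O_P(1), & \beta>3.\end{cases}$$

Here $\log^*N$ is the number of logarithms needed to bring $N$ below 1.

***Speed and accuracy.***

*a. Time of the last decision.* When $\beta<3$, each cascade multiplies $\log\sigma$ by about $\lambda$. An early fluctuation of order one thus grows to order $\log N$.

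**Theorem 2.** *Assume Eq. (1). If $\beta>3$, then $\log(N^{2/\beta}T)=O_P(1)$. If $1\le\beta<3$, write $T=N^{-\tau_N}$. Then $\tau_N$ is tight, and every subsequential limit law of $\tau_N$ has no atoms and has support exactly $[0,2/3]$.*

The range $[0,2/3]$ is the same for all $\beta<3$.

*b. Wrong choices.* The early cascades go in nearly random directions, and the largest wrong wave determines the number of errors.

**Theorem 3.** *Assume Eq. (1) with $\beta=1$. With probability tending to one, the number of wrong choices is $N^{\nu_N}$, where*
$$\nu_N=(2/3)^{G_N}\,(1-\tau_N/2)+o_P(1)$$
*and $G_N=O_P(1)$ is a nonnegative integer. Every subsequential limit law of $\nu_N$ is atomless and concentrated on $(0,1)$.*

With uniform thresholds the fraction of wrong choices therefore vanishes as a power of $N$, but no deterministic exponent describes it.

*c. A small positive minimum threshold.* A cutoff that shrinks with $N$ removes the randomness and exposes the individual cascades.

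**Corollary 4.** *Let $1\le\beta<3$ and $0<\alpha<1$, with $\alpha\lambda^k\ne1$ for all integers $k$. Draw thresholds from $f$ conditioned on $\theta\ge\theta_{\min}=N^{-(1-\alpha)/\beta}$. With probability tending to one, $K=\min\{k:\alpha\lambda^k>1\}$, and*
$$\tau_N=\tfrac2\beta\,(1-\alpha\lambda^{K-1})+o_P(1).$$

For uniform thresholds, $\theta_{\min}=N^{-0.3}$ gives one cascade and $T\approx N^{-0.6}$. Lowering the cutoff to $N^{-0.4}$ gives two cascades and $T\approx N^{-0.2}$. Admitting hastier members can thus slow a group by a power of $N$.

***Conclusion.*** Refs. [1,2] describe the first cascade. The closest later work we know is by Bate, Pilgrim and Mann [4], who show numerically that waves among identical agents often stall in small and medium groups. Under Eq. (1) with $\beta\le3$, the number of stalls grows without bound with group size. Other work on evidence accumulators treats the first and last of many independent deciders [5] and the value of silence in collective escape [6]. Murto and Välimäki [7] found random exit waves, and aggregate randomness in large populations, in the mixed equilibrium of a stopping game.

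We borrow the normalization of a doubly exponential sequence from branching processes with infinite mean [8]. The fractional part in Eq. (S4) has an analogue in distances in scale-free graphs [9].

Our results are asymptotic, and we do not construct the continuous-time process. We also leave open the decision time at $\beta=3$, the number of errors for $\beta>1$, and whether the law of $\tau_N$ converges. Eq. (S4) suggests that this law may oscillate periodically in $\log\log N$.

---

## Supplementary Material

### S1. Unrevealed evidence

Assume $H^+$ is true and put $R=N^{1/\beta}$. Multiply evidence and thresholds by $R$, and time by $2R^2$. Then $y_i(t)=B_i(t)+t/(2R)$ with standard Brownian motions $B_i$, and the likelihood ratio of $H^-$ to $H^+$ is $e^{-y_i/R}$. Thresholds lie in $(0,R]$ with intensity $\asymp\theta^{\beta-1}$, and the time step is at most 2. We call $\sigma=\sqrt t$ the *clock*.

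Constants $c,C$ depend only on $\beta$, $c_0$ and their subscripts. The letter $\chi$ denotes a standard normal variable. An event holds *overwhelmingly* at scale $x$ if it fails with probability $O(x^{-n})$ for every $n$.

Cut $(0,R]$ into consecutive cells, the $j$th with expected count $C\log(j+x_0)$, and apply Chernoff's bound to each. With probability tending to one as $x_0\to\infty$, uniformly in $N$, the following hold for all $x\ge x_0$:

- An interval of length $u$ in $[0,x]$ contains at most $C(ux^{\beta-1}+\log x)$ thresholds.
- An interval $[x,x+u]\subset[0,R]$ with $u\le x$ and $ux^{\beta-1}\ge\log^2x$ contains at least $cux^{\beta-1}$ thresholds.

We fix such thresholds. All scales $x$ below are large and at least $x_0$.

A *round* is a poll or a wave, and the *record* lists the outcomes of earlier rounds. By induction, each test restricts the tested agent's current $y_i$ to an interval determined by the record. Given the record, the paths are therefore independent, and $y_i$ is conditioned on a convex set $A_i$. Put
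$$\ell_i=R\log\frac{P(A_i\mid H^+)}{P(A_i\mid H^-)},\qquad L=\sum_i\ell_i .$$
The belief of agent $i$ is $L+y_i(t)-\ell_i$.

We call $|L|$ the *level* of the round about to take place. The *front* $M$ is the largest of all earlier levels and all thresholds of decided agents. The symbol $P(A_i)$ means the unconditional probability under $H^+$. Other probabilities are conditional on the current record.

Write $\langle u\rangle=\max\{u,R(e^{-u/R}-1)\}$, so that $|u|\le\langle u\rangle\le|u|e^{|u|/R}$.

**Lemma 1.** *Fix a record and let $\sigma\le s\le R$. Put $z_i=y_i(s^2)-\ell_i$. Let $\xi_i$ be the change in $\ell_i$ up to a stopping round, with record $\mathcal F'$, that uses only tests at clocks at most $s$. For $p\ge2$:*

*(a) $P(\max_{\sigma^2\le t\le s^2}|y_i(t)-\ell_i|\ge u)\le Ce^{-u^2/3s^2}$. Also $\|\langle z_i\rangle\|_p\le C_ps$, and one may take $C_p=C\sqrt p$ if $ps^2\le R^2$.*

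*(b) $\langle\xi_i\rangle\le E[\langle z_i\rangle\mid\mathcal F']$, and $0\le E\xi_i\le\min\{s^2/2,\;E\langle\xi_i\rangle^2\}/R$.*

*(c) If the new set $A_i'$ has probability $1-q$ given $A_i$, then*
$$\langle\xi_i\rangle\le C\|\langle z_i\rangle\|_p\,q^{1-1/p}(1-q)^{-1/p}.$$

*Proof.* Marginals of log-concave functions are log-concave [10]. So the density of $z_i$ is a normal density of variance $s^2$ times a log-concave function, and so are its exponential tilts. Any such law has variance at most $s^2$ [11]. Hence $Ee^{u(z_i-Ez_i)}\le e^{u^2s^2/2}$. Since $Ee^{-z_i/R}=1$, this bound and Jensen's inequality give $0\le Ez_i\le s^2/2R$. Doob's maximal inequality gives the tail bound in (a), and Cauchy–Schwarz gives the moments.

Next, $e^{-\xi_i/R}=E[e^{-z_i/R}\mid\mathcal F']$, so $\xi_i\le E[z_i\mid\mathcal F']$. Together with $0\le u+R(e^{-u/R}-1)\le\langle u\rangle^2/R$, this gives (b).

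For $q\ge1/2$, (c) follows from (b) and Hölder's inequality. For $q<1/2$, (b) gives $\langle\xi_i\rangle\le CR$, so $\langle\xi_i\rangle\le CR|e^{-\xi_i/R}-1|$. The integral of $e^{-z_i/R}-1$ over $A_i'$ is minus its integral over $A_i\setminus A_i'$. Hölder's inequality on the latter set gives (c). ∎

Applied from time zero, (c) gives $|\ell_i|\le C\sigma(1-P(A_i))^{1/2}$ when $P(A_i)\ge1/2$. Fix $q_0<P(\chi>5)$ so small that $P(A_i)\ge1-q_0$ implies $|\ell_i|\le\sigma$. Call an undecided agent *fresh* if $P(A_i)\ge1-q_0$.

If agent $i$ is undecided and $\theta_i$ exceeds all earlier levels by $d\ge C\sigma$, then
$$1-P(A_i)\le Ce^{-cd^2/\sigma^2}. \tag{S1}$$
Indeed, as long as $|\ell_i|\le\sigma$, every path with $\max|y_i|<d-\sigma$ passes all tests. This gives (S1), which in turn keeps $|\ell_i|\le\sigma$.

Finally, if agent $i$ chooses $H^+$, then $y_i-\ell_i\ge\theta_i-L$ on its new set, so $\xi_i\ge\theta_i-L$. The case of $H^-$ is symmetric. Thus every decision has $|\xi_i|\ge\theta_i-|L|$, and
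$$\text{after $i$ decides at a poll, $L$ has the sign of that choice and } |L|\ge\theta_i. \tag{S2}$$

### S2. One wave

Define $J(x)$ by Eq. (2), using the current clock. It is nondecreasing in $x$, and $\sigma\le J(x)^{2/3}$. The *window* of a wave of level $x$ is the set of agents with thresholds in $[x+\sigma,x+2\sigma]$.

**Lemma 2.** *Consider a wave whose level and clock are at most $x\le R$. Let $\delta L=\sum_i\xi_i$ be its increment, $V=\operatorname{Var}\delta L$, and $J=J(x)$.*

*(a) For $p\ge2$, $\sum_iE\langle\xi_i\rangle^p\le C_p\sigma^p(\sigma x^{\beta-1}+\log x)$. In particular, $V$ and $R\,E\delta L$ lie between $0$ and $C(J^2+\sigma^2\log x)$.*

*(b) If $V\ge\sigma^2x^{0.05}$, the distribution function of $\delta L$ is within $Cx^{-c}$ of the normal one with the same mean and variance.*

*(c) Overwhelmingly, $|\delta L-E\delta L|\le(\sqrt V+\sigma)x^{0.001}$, all undecided agents with $\theta_i<|L|-\sigma\log x$ decide with the sign of $L$, and none with $\theta_i>|L|+\sigma\log x$ decides.*

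*(d) Suppose the level is $x$, $x+2\sigma\le R$, $J\ge x^{0.85}$, and at least half the window is fresh. Then $V\ge c_1J^2$ for a constant $c_1>0$.*

*Proof.* The $\xi_i$ are independent. Let $d_i=|\theta_i-|L||$. Agent $i$ has the same outcome whenever $|y_i-\ell_i|<d_i$, so its other outcomes have total probability $q_i\le Ce^{-d_i^2/3\sigma^2}$. We claim that $E\langle\xi_i\rangle^p\le C_p\sigma^pq_i^{1/2}$. If $q_i\ge1/2$, this follows from Lemma 1(b). Otherwise use Lemma 1(c) for the likely outcome, and Lemma 1(b) with Cauchy–Schwarz for the others. Summing over threshold intervals of length $\sigma$ proves (a).

The Berry–Esseen theorem [12] bounds the error in (b) by $CV^{-3/2}\sum E|\xi_i-E\xi_i|^3$. Interpolating between the second and $p$th moments, this is at most
$$C_p\big[x^\beta(\sigma^2/V)^{p/2}\big]^{1/(p-2)}.$$
Taking $p$ large proves (b).

Rosenthal's inequality [12] and (a) give
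$$E|\delta L-E\delta L|^p\le C_p\Big(V^{p/2}+\sum_iE|\xi_i|^p\Big)\le C_p(V^{p/2}+\sigma^px^\beta).$$
This and Lemma 1(a) prove (c).

In (d), $\sigma x^{\beta-1}=J^2/\sigma^2\ge J^{2/3}\ge\sqrt x$, so the window holds at least $c\sigma x^{\beta-1}$ agents. A fresh one decides with the sign of $L$ if $\operatorname{sign}(L)y_i\ge3\sigma$. This has probability at least $P(\chi\ge3.5)-q_0$ and gives $|\xi_i|\ge\sigma$. Since $0\le E\xi_i\le\sigma/2$, we get $\operatorname{Var}\xi_i\ge c\sigma^2$. ∎

### S3. One silence

**Lemma 3.** *Start from a round with level at most $x\le R$ and clock at most $s$, where $1\le s\le x$. Follow the rounds with clock at most $s$ for as long as nobody decides. If the first decision is made at a poll, include that poll. Let $U=\sum_j|\xi_j|$, with changes measured from the start.*

*(a) If $x\log x\le R$, then overwhelmingly $U\le s\log^2x$ throughout, and $P(A_j)$ drops by more than $q_0/2$ for at most $\log^2x$ agents.*

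*(b) If every undecided threshold exceeds the starting level by at least $Cs\sqrt{\log x}$, then with probability at least $1-1/x$ nobody decides while $\sigma\le s$, and $U\le1$.*

*Proof.* The continuation in which nobody decides is deterministic. Along it, let $q_j$ be the probability that agent $j$ would have failed one of its tests so far. Silence lasts this long with probability $\prod_j(1-q_j)$. With $L$ and $\ell_j$ denoting starting values, agent $j$ can decide only if
$$|y_j(t)-\ell_j|\ge\theta_j-|L|-U .$$

For (a), fix $n$ and take $p=\log x$. Except with probability $x^{-n}$, the silence never reaches a state with $\prod(1-q_j)<x^{-n}$. In all earlier states, $\sum q_j\le n\log x$ and $(1-q_j)^{-1/p}\le e^n$.

Suppose $U\le s\log^2x$ so far. Agents with $\theta_j>x^2$ then have $q_j\le Ce^{-c\theta_j}$ by Lemma 1(a). There are $O(x^{2\beta})$ other agents, so Hölder's inequality gives $\sum q_j^{1-1/p}\le C_n\log x$. Lemma 1(c) now gives $U\le C_ns\log^{3/2}x$, which closes the induction.

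A decider at the final poll overwhelmingly has $\theta_j\le x^2$. For each such agent, Lemma 1(b) gives $P(|\xi_j|>s\log x)\le(C/\sqrt{\log x})^{\log x}$, and a union bound applies. The claim about $P(A_j)$ follows from $\sum q_j\le n\log x$.

For (b), as long as $U\le1$, Lemma 1(a) gives $\sum q_j^{1/2}\le x^{-3}$ if $C$ is large. Lemma 1(c) with $p=2$ then keeps $U\le1$. ∎

### S4. One cascade

A wave of level $x$ is *leading* if, with $J=J(x)$,
$$\sigma\le x\le R,\qquad J\ge x^{0.85},\qquad V\ge c_1J^2,\qquad M\le\max\{x,J^{0.96}\}.$$
By Lemma 2, its increment is normal up to an error $Cx^{-c}$, with standard deviation $\asymp J$ and mean $O(J^2/R)$.

The start of a time step is a *rest state* of *height* $x$ and *gap* $g=x-|L|$ if $\sigma\le x^{3/4}$, $M\le x+x^{3/4}$, all undecided thresholds are at least $x-x^{3/4}$, and $g\ge x^{0.8}$.

**Lemma 4.** *Let a leading wave have level $x$, and let $x'$ be the next level. Except with probability $Cx^{-c}$, one of the following holds.*

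*(i) $x'>R$, and all remaining agents decide in the next wave with the sign of $L$.*

*(ii) $x<x'<R$, and the next round is a wave. It is leading if $J(x')\ge x'^{\,0.85}$.*

*(iii) $x'<x$, and the cascade ends in a rest state of height $x$ and gap $x-x'+O(1)$.*

*Proof.* By the normal approximation we may assume that $x'$ is at least $3J^{0.96}$ away from both $x$ and $R$. We may also assume that someone decides, since an empty wave corresponds to a single value of $\delta L$. Finally, assume the conclusions of Lemma 2(c).

If $x'>R$, then $J\ge R^{1/3}$ by Lemma 2(a,c). An agent fails to follow $L$ only if $|y_i-\ell_i|\ge3J^{0.96}\ge\sigma J^{0.29}$. Lemma 1(a) and a union bound give (i).

If $x<x'<R$, the new front is at most $x+J^{0.96}\le x'-2J^{0.96}$. The whole window is then fresh by (S1), and Lemma 2(d) gives (ii).

If $x'<x$, then $J^{0.96}\le x$, so $M\le x$ and $\sigma\le x^{0.7}$. The wave clears all thresholds below $x-x^{3/4}$ and none above $x+x^{3/4}$. Since $x-x'\ge3x^{0.81}$, Lemma 3(b) shows that the next wave is empty and moves $L$ by at most 1. ∎

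**Lemma 5 (restart).** *Consider a rest state of height $x\le R/\log^4R$ and gap $g$. Except with probability $C/x$, the next decision comes at a clock satisfying*
$$\frac{cg}{\sqrt{\log x}}\le\sigma\le1+\frac{x}{\sqrt{\log x}},$$
*and it triggers a leading wave with level in $[x/2,x\log^2x]$, front at most $x\log^2x$, and $J\ge x^{1.18}$.*

*Proof.* The lower bound is Lemma 3(b). For the upper bound, consider the first time step with $\sigma\ge x/\sqrt{\log x}$. On the silent continuation, an agent with $\theta_j\in[1.1x,1.2x]$ passes its poll at that step only if $y_j$ lies in a given interval of length at most $2.4x$. Its increment since the rest state is an independent normal variable of variance $(1+o(1))x^2/\log x$. Hence $q_j\ge x^{-3/4}$. There are at least $cx$ such agents, so the silence survives with probability at most $\exp(-cx^{1/4})$.

Lemma 3(a) and (S2) bound the new level and front by $x\log^2x$. By (S2) the level is at least $x-x^{3/4}$. Since now $\sigma\ge x^{0.79}$, the window lies at least $\sigma/2$ above the front of the rest state. By (S1), its agents had $P(A_j)\ge1-q_0/2$ at rest. By Lemma 3(a), all but $\log^2x$ of them are still fresh, so Lemma 2(d) applies. Finally, $J\ge\sigma^{3/2}\ge x^{1.18}$, so $M\le J^{0.96}$. ∎

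**Lemma 6 (runaway).** *Let a leading wave have level $x$. Let $Q$ be the sum of $u/J(u)$ over $u=x,2x,4x,\ldots$ with $u\le R$. Except with probability $C(Q+x^{-c})$, everyone decides in the current cascade.*

*Proof.* We may assume $Q$ is small, so that $J(u)\ge u$ on $[x,R]$. A leading wave of level $u$ fails to double the level with probability at most $C(u/J(u)+u^{-c})$. A doubling sequence visits each dyadic interval at most once. Sum these bounds and apply Lemma 4. ∎

**Lemma 7 (stalling).** *Let $\beta<3$ and $\Lambda=\sigma^\lambda\le R/\log^5R$. Consider a leading wave with level at most $\Lambda$. Except with probability $C(\log\sigma)^{-c}$, its cascade ends in a rest state whose height $x_*$ and gap $g$ lie in $[\Lambda/\log\sigma,\Lambda\log\sigma]$. Restricted to this event, for all $A\ge1$,*
$$P(g<\Lambda/A\ \text{ or }\ x_*>A\Lambda)\le CA^{-c},\qquad P(g>A\Lambda)\ge c_A-C(\log\sigma)^{-c}.$$

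*Proof.* Put $a=(\beta-1)/2\in[0,1)$ and write the level as $v\Lambda$. Then $J=v^a\Lambda$. Follow the cascade until it ends, Lemma 4 fails, or $v>\log\sigma$. Up to then the waves are leading and $v$ increases. The distribution function of the next value $v'$ is within $C(\log\sigma)^{-4}$ of that of
$$|v+\kappa v^a\chi|,$$
where $\kappa\in[c,C]$ is determined by the record. The cascade ends when $v'<v$.

A wave with $v\le1$ doubles $v$ with probability at least $c$. A wave with $v>1$ ends the cascade with probability at least $c$. So the expected number of waves is $O(1)$ in each dyadic interval below 1, and the number with $v>1$ has an exponential tail. There are $O(\log\sigma)$ waves on average, so all approximation errors total $O((\log\sigma)^{-3})$. We suppress them below.

A wave ends the cascade with $v-v'<2/A$ with probability at most $C\min\{v,1/A\}v^{-a}$. Summing over waves gives $CA^{-c}$.

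For $v\le1$, normal tails give $P(v'>n)\le Cn^{-2}P(v'>1)$. So the first value above 1 exceeds $n$ with probability at most $C/n^2$. Except with probability $C/n$, at most $n$ waves follow and each has $v'\le v+nv^a$. By concavity, each of them increases $v^{1-a}$ by at most $n$. Thus $(x_*/\Lambda)^{1-a}\le n+n^2$ except with probability $C/n$. This proves the tail bound for $A\le\log\sigma$, and taking $A=\log\sigma$ proves the first assertion.

For a suitable constant $A_0$, some wave therefore has $v\in[1/A_0,A_0]$ with probability at least $1/2$. Let $A_0\le A\le(\log\sigma)/5$. From the first such wave, $v$ moves to $[4A,5A]$ and then to $[0,A]$ with probability at least $c_A$. This gives the last bound. For larger $A$ that bound is vacuous once $c_A$ is chosen small enough. ∎

### S5. Reaching the first leading wave

The first decisions involve few agents, so no normal approximation describes them. We use a martingale argument in its place. In this section "with high probability" refers to the limit $N\to\infty$ followed by $X\to\infty$.

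**Lemma 8.** *With high probability there is a leading wave whose level $u$ lies in $[X,X^C]$ and satisfies $J(u)\ge u^{0.88}$. If $\beta\le3$, its cascade ends with high probability in a rest state whose height is at least $X$ and is $O_P(1)$ as $N\to\infty$.*

*Proof.* **A martingale.** Let $x\ge X$ stay bounded as $N\to\infty$. Start from a round with level and front $O(x)$. Run the process only while the clock is at most $s\le x$, levels are at most $x\log^3x$, and waves have variance at most $\bar V$, where $\bar V\ge s^2\ge1$. Let $Y$ be the starting value of $L$ plus the martingale part of the change in $\sum_{\theta_i\le x^2}\ell_i$.

By Lemma 1(b), the compensator is increasing and has mean $O(x^{2\beta+2}/R)\to0$. By (S1) and Lemma 1(a), the agents with $\theta_i>x^2$ overwhelmingly remain undecided and have $\sum|\ell_i|\le1/4$. So $|L-Y|\le1$ throughout, with high probability. Stop also if this bound fails or an agent with $\theta_i>x^2$ decides.

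There are then $O(x^{2\beta})$ waves, since each follows a decision. Lemmas 2(c) and 3(a) therefore hold for all waves and silences at once.

For waves, bound the $p$th moment of $\delta Y$ by Rosenthal's inequality. For all polls of one agent together, use Lemma 1(b) and Doob's inequality. Summing gives $E\max|\delta Y|^p\le C_p\bar V^{p/2}x^C$, with the exponent $C$ independent of $p$. Hence
$$E\max(\delta Y)^2\le C\bar Vx^{0.01}. \tag{S3}$$

**Step A: a late clock.** Suppose a round has level and front at most $x$, and $x^{0.74}\le\sigma\le x^{0.9}$. Stop just before the first wave with level at least $2x$ or with $V\ge x^{2.1}$, or when the clock passes $x$. By Lemmas 2(c) and 3(a), the front stays below $x\log^3x$. By (S3), $EY^2\le Cx^{2.11}$ at the stop. This also bounds the expected sum of the conditional variances of the increments of $Y$.

Call an agent *high* if $2x+x^{0.74}\le\theta_i\le x^2$. Let $h$ be the sum, over all tests of high agents before the stop, of the conditional probability of a decision. A high agent deciding in a wave has $|\xi_i|\ge x^{0.74}$, while $E\xi_i\le1$. A high agent deciding at a poll causes the stop, by (S2). Therefore
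$$Eh\le1+Cx^{2.11-1.48}\le Cx^{0.63}.$$

The expected number of high agents who decide equals $Eh$. By (S1), high agents start with $P(A_i)\ge1-q_0/2$. Each passed test lowers $P(A_i)$ by at most the conditional probability of deciding at that test. So at most $2h/q_0$ undecided high agents cease to be fresh. With high probability, all but $x^{0.7}$ high agents are fresh at the stop.

It follows that the clock has not passed $x$. Otherwise every undecided agent with $\theta_i\in[3x,4x]$ would have been confined to an interval of length $8x$ at a clock near $x$. None of the $cx$ or more agents in that range would then be fresh. Two cases remain.

- *The stopping wave has level at least $2x$.* With high probability its level is at most $x^{1.1}$, by the bound on $EY^2$. Its window consists of at least $cx^{0.74}$ high agents, and $J\ge\sigma^{3/2}\ge x^{1.11}$. This is the required leading wave.
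- *Its level is below $2x$ and $V\ge x^{2.1}$.* By Lemma 2(b), with high probability it is followed by a wave of level $u\in[x^{1.02},\sqrt Vx^{0.01}]$. That wave has a fresh window by (S1). Lemma 2(a) gives $J(u)\ge c\sqrt V\ge u^{0.88}$, so it is the required wave.

**Step B: reduction to Step A.** Run from time zero until a wave has level at least $X$ or the clock passes $X^{3/4}$. By Lemmas 2(c) and 3(a), the front stays below $X+X^{0.76}$. If the clock passes first, apply Step A with $x=2X$.

Otherwise we have a wave of level $x\in[X,X^C]$, say with $L=x$. The case $L=-x$ is the same. Starting here, stop just before the first round at which one of the following holds:

- $L\ge2x$;
- $L\le x-x^{0.8}$;
- $\sigma>x^{3/4}$;
- the round is a wave with $V\ge x^{1.8}$.

By (S3), $E\max|\delta Y|\le Cx^{0.905}$. At the stop, $EY=x$ and $Y\ge x-x^{0.8}-1-\max|\delta Y|$. Markov's inequality gives $0<L<2x$ with high probability.

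If the clock caused the stop, apply Step A at scale $3x$. If only the variance condition caused it, carry out that wave. In the cases not yet settled, let $\bar x\in[x,2x)$ be the highest level of a completed wave, and let $u$ be the current level. The front is at most $\bar x+x^{0.76}$, and all thresholds below $\bar x-x^{0.76}$ are cleared. Also $|u-\bar x|\ge x^{0.8}$ with high probability. This is immediate after a stop with $L\le x-x^{0.8}$, and follows from Lemma 2(b) after a wave with $V\ge x^{1.8}$.

If $u<\bar x$, Lemma 3(b) shows that nobody decides until the clock passes $x^{3/4}$. Step A then applies at scale $3x$.

If $u>\bar x$, the last wave had $V\ge x^{1.8}$. With high probability it was nonempty and $u\le2x+\sqrt Vx^{0.01}$. The next wave has a fresh window by (S1), and $J(u)\ge c\sqrt V\ge u^{0.88}$. This proves the first assertion.

**The rest state.** Let $\beta\le3$, so that $J(u)/u$ is nonincreasing. A leading wave with $J(u)\ge u$ doubles the level with probability at least $c$. One with $J(u)<u$ ends the cascade with probability at least $c$. Hence the failure probabilities in Lemma 4 sum to $O(X^{-c})$.

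A wave of the first kind overwhelmingly leads to a level with $J(u)\ge u^{0.99}$ if the cascade continues. Waves of the second kind are $O_P(1)$ in number and each multiplies the level by $O_P(1)$, uniformly in $X$. So $J(u)\ge u^{0.85}$ persists with high probability.

Finally, $J(u)/u\le\sigma^{3/2}\le X^C$, and the drift at bounded levels vanishes as $N\to\infty$. Above a level depending only on $X$, each wave thus ends the cascade with probability at least $X^{-C}$. Each wave multiplies the mean level by at most $X^C$. The final height is therefore $O_P(1)$. ∎

### S6. Proofs of the theorems

Each cascade contains a decision, so only $O_P(1)$ cascades precede the wave or rest state given by Lemma 8. Below, $X$ is chosen large enough to make the accumulated failure probability as small as desired.

**The case $\beta>3$.** Until the first decision, all the sets $A_i$ are symmetric and all $\ell_i$ vanish. Averaged over thresholds, the probability of a decision by clock $s$ is at most
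$$C\int_0^\infty\theta^{\beta-1}e^{-\theta^2/3s^2}d\theta=Cs^\beta .$$
Outside this event, the wave of Lemma 8 has $s\le\sigma\le X^C$. Lemma 6 applies with $Q\le Cs^{-3/2}X^{(3-\beta)/2}$. Take $s$ small and then $X$ large. This cascade is then the last, and $T=\sigma^2/(2R^2)$ in the original units. This proves Theorems 1 and 2 for $\beta>3$.

**The case $\beta=3$.** Start from a rest state of height $x\le R/\log^4R$. Lemma 5 gives a leading wave with $x^{0.79}\le\sigma\le x$. Here $J(u)=Du$ with $D=\sigma^{3/2}$. Each of the following statements fails with probability $O(x^{-c})$.

A wave of level $u$ fails to double the level with probability at most $C(1/D+u^{-c})$. So the first $\lceil\sigma\rceil$ waves all double it, unless everyone decides sooner.

While $u\le R/D$, the drift is $O(J)$. The next level then has mean at most $CDu$, and once $u\ge2^\sigma$ each wave ends the cascade with probability at least $c/D$. So within $\sigma^2$ waves the cascade ends or passes $R/D$. By Markov's inequality, all levels up to that point are at most $\exp(\sigma^{2.5})$.

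If the cascade passes $\min\{R/D,R/\log^4R\}$, then $R\le\exp(\sigma^3)$. Only $O(\log\sigma)$ dyadic intervals remain below $R$, and Lemma 6 shows that everyone decides.

Thus either this cascade is the last and $R\le\exp(x^3)$, or it ends in a rest state of height $x'\le R/\log^4R$ with
$$\exp(\sqrt x)\le x'\le\exp(x^3).$$
The failure probabilities are summable along the successive heights $x_k$. These satisfy $x_{k+1}^{1/4}\ge\exp(x_k^{1/4})$ and $x_{k+1}^4\le\exp(x_k^4)$. Hence $\log^*x_k=k+O_P(1)$, which proves Theorem 1 for $\beta=3$.

**The case $\beta<3$.** Let $\sigma_0,\sigma_1,\ldots$ be the clocks of the cascades after the rest state of Lemma 8. Let $\mathcal F_k$ be the record before the first wave of cascade $k$. Put
$$S_k=\log\sigma_k-\frac{\log\log\sigma_k}{2(\lambda-1)} .$$
While $\sigma_k^\lambda\le R/\log^5R$, Lemmas 7 and 5 show that $\sigma_{k+1}$ is of order $\sigma_k^\lambda/\sqrt{\log\sigma_k}$. More precisely, except on a failure event of conditional probability at most $CS_k^{-c}$,
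$$S_{k+1}=\lambda S_k+\eta_k,\qquad|\eta_k|\le C\log S_k,$$
and
$$P(|\eta_k|>u\mid\mathcal F_k)\le Ce^{-cu},\qquad P(\eta_k>u\mid\mathcal F_k)\ge c_u-CS_k^{-c}.$$
Until a failure, $S_k$ grows geometrically, so the total failure probability is $O(S_0^{-c})$. At a failure, or once $\sigma_k^\lambda>R/\log^5R$, continue the recursion with independent standard normal $\eta_k$. Then $S_\infty=\lim\lambda^{-k}S_k$ exists, and
$$E\big[\,|\lambda^kS_\infty-S_k|\;\big|\;\mathcal F_k\big]\le C .$$
In particular, with high probability $S_\infty\in[S_0/2,2S_0]$, so it lies in a compact subset of $(0,\infty)$ that does not depend on $N$.

*No atoms.* Fix $w$ and put $e_k=\lambda^kw-S_k$, so that $e_{k+1}=\lambda e_k-\eta_k$. Let $u>1$. Given that $|e_k|\ge u$ first occurs at some $k\le n$, Markov's inequality bounds the probability of $|S_\infty-w|\le\lambda^{-n}$ by $C/(u-1)$. While $|e_k|<u$, the event $\eta_k>(\lambda+1)u$ forces $|e_{k+1}|>u$. This event has conditional probability at least some $c_u'>0$ for all $k\ge n_u$. Therefore, uniformly in $N$,
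$$\sup_wP(|S_\infty-w|\le\lambda^{-n})\le\frac C{u-1}+(1-c_u')^{\,n-n_u}.$$
Let $n\to\infty$ and then $u\to\infty$. It follows that the phase
$$\varphi=\text{the fractional part of }\ \log_\lambda S_\infty-\log_\lambda\log R \tag{S4}$$
falls in any short interval with uniformly small probability. In particular, it stays away from 0 and 1 with high probability.

*The last cascade.* Let $k_*$ be the least $k$ with $\lambda^{k+1}S_\infty>\log R$. Then
$$k_*=\log_\lambda\log R+O_P(1),\qquad\lambda^{k_*+1}S_\infty=\lambda^\varphi\log R .$$
By Markov's inequality and a union bound, $S_k=\lambda^kS_\infty+o_P(\log R)$ uniformly for $k\le k_*$. By induction, $\sigma_k^\lambda\le R/\log^5R$ for all $k<k_*$, while $\sigma_{k_*}^\lambda=R^{\lambda^\varphi+o_P(1)}$. Lemma 6 applies to cascade $k_*$, with
$$Q\le C(R/\sigma_{k_*}^\lambda)^{(3-\beta)/2}\to0 .$$
This cascade is therefore the last, which completes Theorem 1. Since $T=\sigma_{k_*}^2/(2R^2)$,
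$$\tau_N=\frac2\beta\big(1-\lambda^{\varphi-1}\big)+o_P(1).$$
The leading term decreases strictly from $2/3$ to $0$ as $\varphi$ runs from 0 to 1. So all limit laws of $\tau_N$ are atomless and supported in $[0,2/3]$.

*Full support.* Take $x\in[X,X^\lambda]$ and condition on there being no threshold below $x$. For fixed $X$, this event has probability bounded below as $N\to\infty$. The upper counting bound of S1 still holds. The lower one holds above $x$, which is the only place it is now used.

The initial state is then a rest state with height and gap $x$. By Lemma 5, $S_\infty/\log x\to1$ in probability as $X\to\infty$, uniformly for large $N$. As $x$ runs through $[X,X^\lambda]$, the quantity $\log_\lambda\log x$ covers an interval of length one. For each $N$ we can therefore choose $x$ so that $\varphi$ is near any prescribed value, with conditional probability at least $1/2$. This completes Theorem 2.

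**Corollary 4.** The initial state is a rest state with height and gap $R^\alpha$. Lemmas 5 and 7 give $\sigma_k=R^{\alpha\lambda^k+o_P(1)}$, up to the first $k$ with $\alpha\lambda^{k+1}>1$. Lemma 6 makes that cascade the last.

**Theorem 3.** Now $R=N$, $\lambda=3/2$, and $J=\sigma^{3/2}$ at every level. The following statements hold with high probability.

In the last cascade $J$ exceeds $R$ by a positive power of $R$. By the normal approximation, so does the level after the first wave. Since $e^{-L/R}$ is a nonnegative martingale of mean one, $L$ is then positive. By Lemma 4(i), all agents remaining after that first wave choose correctly.

Let *block* $k$ consist of the waves of cascade $k-1$ after its first, together with the initiating decision and first wave of cascade $k$. Consider $k=k_*-j$ with $j$ fixed. The front after block $k$ is $\sigma_k^{1+o(1)}$, so at most $\sigma_k^{1+o(1)}$ agents have decided by then. We claim that each nonempty wave in the block has $\sigma_k^{1+o(1)}$ deciders, all with the sign of $L$.

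Cascade $k-1$ has $O_P(1)$ waves, since from any level it ends within two waves with probability at least $c$. By the normal approximation, each nonempty wave after its first exceeds the front by at least $\sigma_{k-1}^{3/2}/\log\sigma_{k-1}$. Lemmas 2(c) and 1(a) give the claim for these waves.

In the first wave of cascade $k$, at least $c\sigma_k$ fresh agents follow $L$, as in the proof of Lemma 2(d). The initiator agrees with them by (S2). Let $x$ be the height of the preceding rest state. A choice against $L$ requires $|y_i-\ell_i|\ge\theta_i+|L|$, and both terms on the right are at least $x-x^{3/4}$. By Lemmas 1(a) and 5, the expected number of such choices is at most $x^{1-4/3+o(1)}\to0$. This proves the claim.

Block $k$ thus contains either no errors or $\sigma_k^{1+o(1)}$ of them. Given $\mathcal F_{k-1}$, its opening wave is negative with probability $1/2+o(1)$, because the preceding level and the drift are both $o(J)$. So $j$ specified consecutive blocks are all free of errors with probability at most $2^{-j}+o(1)$.

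With high probability $k_*$ lies in a deterministic set of bounded size. Hence the number $G_N$ of error-free blocks at the end is $O_P(1)$. The total number of errors is $\sigma_{k_*-G_N}^{1+o_P(1)}$, and
$$\frac{\log\sigma_{k_*-G_N}}{\log N}=(2/3)^{G_N}(1-\tau_N/2)+o_P(1).$$
The assertion about limit laws follows from Theorem 2 and the tightness of $G_N$. ∎
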